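\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{definition}
\newtheorem{Def}{Definition}
\theoremstyle{plain}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Entropies cannot certify a common ancestor\\ in quantum causal models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Bayesian net, observations that share enough information must have a common ancestor. This is the extended common cause principle of Steudel and Ay. We show that in quantum causal models neither this principle nor any other linear entropy inequality can certify a common ancestor of all observations, once there are at least $25$ of them. More precisely, take any $n\geq 25$ discrete random variables. All their joint entropies can be reproduced, up to a common scale factor and an arbitrarily small error, by commuting measurements on independent finite-dimensional sources, none of which influences all $n$ outcomes. In particular, every single outcome can carry almost the entire joint entropy. The proof rests on a general construction that removes a common ancestor whose effect is small in operator norm, regardless of how much information it distributes.\\
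The conclusion extends to the Kolmogorov complexities of the outcomes. For unbiased binary observations, in contrast, the principle remains valid with its classical constant.
\end{abstract}

\section{Introduction}

Reichenbach's principle \cite{reichenbach} explains the dependence of two observations by a common ancestor, where every node of a causal graph counts as one of its own ancestors. For three or more observations dependence alone says little, since a separate cause for each pair can already make all pairs dependent. Steudel and Ay \cite{SA} showed that the \emph{amount} of dependence says more. If no node of a Bayesian net is an ancestor of more than $c$ of the observations $X_1,\ldots,X_n$, then
\begin{equation}\label{eqSA}
\sum_{i=1}^n H(X_i)\;\leq\; c\,H(X_1,\ldots,X_n)\,,
\end{equation}
where $H$ is the Shannon entropy. A violation for $c=n-1$ certifies a common ancestor of all observations, without any knowledge of the hidden part of the system.

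The proof of (\ref{eqSA}) uses only a few axioms for mutual information, and it is noted in \cite{SA} that quantum mutual information satisfies them. However, the proof also needs all nodes of the graph to exist jointly. A quantum source does not coexist with the outcomes of the measurements made on it. It is therefore a separate question whether entropies reveal common ancestors when the hidden causes are quantum systems. Two kinds of results suggest that they do. Several entropic constraints remain valid for quantum sources shared by two observers \cite{HLP,CMG}, and perfect agreement on a random value requires a common cause in every quantum circuit \cite{coord}.

We answer the question for the quantum causal models of Allen, Barrett, Horsman, Lee and Spekkens \cite{allen} and of Barrett, Lorenz and Oreshkov \cite{BLO}. These models were developed from a quantum version of Reichenbach's principle. In them, one system is a cause of another if it can influence it under the unitary evolution. Our main result is the following.\\

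\noindent{\bf Failure of entropic inference (informal version).}
{\em For $n\geq25$, the entropies of any $n$ random variables arise, up to scale and an arbitrarily small error, in a quantum causal model in which the $n$ observations have no common ancestor.}\\

\noindent Thus (\ref{eqSA}) fails for every $c\geq24$, and no other linear entropy inequality can take its place as a test for a common ancestor of all observations. The reason is that mutual information and correlation can be far apart. Two variables may almost determine each other in the sense of entropy, although no function of one is appreciably correlated with a function of the other. We show that a common ancestor which is weak in the second sense can be dispensed with in quantum theory, however strong it is in the first.

The theorem concerns causal influence. A more restrictive convention asks for a circuit in which no source is even connected by wires to all observations. We do not settle the question under that convention.

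In Section \ref{secModels} we define the models and prove a lemma on extending commuting measurements. Section \ref{secMain} contains the removal theorem and derives the main result from it. Section \ref{secApp} describes the consequences for random variables and for strings, and gives a version of (\ref{eqSA}) that does survive. The longer proofs are in the appendices.

\section{Quantum causal models and commuting measurements}\label{secModels}

All random variables take finitely many values, all Hilbert spaces are finite-dimensional, and all projections are orthogonal. Logarithms are to base $2$. We write $[n]=\{1,\ldots,n\}$ and $X_S=(X_i)_{i\in S}$. It is enough to consider graphs with one layer of sources and one layer of observations.

\begin{Def}[quantum model]\label{defModel}
A \emph{quantum model} of $X_1,\ldots,X_n$ consists of finitely many sources $e$, each with a Hilbert space $\cH_e$ and a unit vector $\phi_e\in\cH_e$, and for each $i$ a set $pa_i$ of sources and a projective measurement $\{A^i_x\}_x$ on $\bigotimes_e\cH_e$, such that
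\begin{itemize}
\item[$(i)$] $A^i_x$ acts as the identity on every source outside $pa_i$,
\item[$(ii)$] all projections $A^i_x$ commute,
\item[$(iii)$] $p(x_1,\ldots,x_n)=\langle\phi|A^1_{x_1}\cdots A^n_{x_n}|\phi\rangle$, where $\phi=\bigotimes_e\phi_e$.
\end{itemize}
The \emph{order} of the model is the largest number of observations with a common parent.
\end{Def}

Condition $(ii)$ says that the Choi operators of the channels from $pa_i$ to $X_i$ commute. Together with $(iii)$ this is the quantum Markov condition of \cite{allen,BLO}. The meaning of a missing arrow can also be seen directly. Give each observer a register, and let $\mathsf U_i$ be the unitary that shifts register $i$ by $x$ on the range of $A^i_x$. These unitaries commute, and their product $\mathsf U$ records all outcomes. For an operator $O$ on register $i$ we have $\mathsf U^*O\,\mathsf U=\mathsf U_i^*O\,\mathsf U_i$. Hence no operation on a source outside $pa_i$ can affect register $i$, whatever the initial state.

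Bayesian nets are the special case in which all $A^i_x$ are diagonal in a product basis. The sources are then the independent noise variables, and $pa_i$ contains the noise of the ancestors of $X_i$.

It will be convenient to let measurements abstain. A \emph{partial measurement} is a family $\{A_x\}$ of mutually orthogonal projections. Its \emph{support} is $P=\sum_xA_x$, and it is completed by an outcome $\bot$ with projection $1-P$. The following lemma, which we use twice, moves commuting partial measurements to a larger space on which each of them is insensitive to a prescribed algebra.

\begin{Lem}[extension of commuting measurements]\label{lemExt}
Let $\{A^i_x\}_x$, $i\in[m]$, be commuting partial measurements on $\cG$ with supports $P_i$. Let $W:\cG\to\cG'$ be an isometry, write $\Phi(O)=W^*OW$, and let $\cB_1,\ldots,\cB_m$ be unital $*$-algebras of operators on $\cG'$. Assume that
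\begin{itemize}
\item[$(a)$] $\Phi(O)$ commutes with every $A^i_x$, for $O\in\cB_i$,
\item[$(b)$] $P_i\,\Phi(OO')\,P_j=P_i\,\Phi(O)\Phi(O')\,P_j$, for $O\in\cB_i$, $O'\in\cB_j$ and $i\neq j$.
\end{itemize}
Then there are commuting partial measurements $\{\tilde A^i_x\}_x$ on $\cG'$ such that $\tilde A^i_x$ commutes with $\cB_i$ and $\tilde A^i_xW=WA^i_x$. In particular, their joint distribution in a state $Wv$ is that of the original measurements in the state $v$.
\end{Lem}

\noindent Proof: Let $\tilde A^i_x$ project onto the span of the vectors $OWv$ with $O\in\cB_i$ and $v\in A^i_x\cG$. This span is invariant under $\cB_i$, so $\tilde A^i_x$ commutes with $\cB_i$. In the decomposition
$$
OWv=W\Phi(O)v+(1-WW^*)OWv
$$
the first term lies in $WA^i_x\cG$ by $(a)$. Therefore $\tilde A^i_x=WA^i_xW^*+D^i_x$, where $D^i_x$ projects onto the span of the second terms, which is orthogonal to $W\cG$. The inner product of two such terms, belonging to $(i,x)$ and $(j,y)$, is
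$$
\big\langle v,\big(\Phi(O^*O')-\Phi(O^*)\Phi(O')\big)v'\big\rangle\,.
$$
It vanishes by $(b)$ if $i\neq j$, and by $(a)$ if $i=j$ and $x\neq y$. So the $D^i_x$ are mutually orthogonal, and all claims follow. $\Box$

\section{Removing a common ancestor}\label{secMain}

We call a quantum model \emph{special} if it has $25$ sources and $25$ observations, both labelled by pairs $(a,s)\in[5]^2$, and source $(a,s)$ is not a parent of observation $(a,s)$. The observations of a special model have no common ancestor. Given five variables $X_1,\ldots,X_5$, their \emph{fivefold repetition} is the family indexed by $[5]^2$ whose entry $(a,s)$ is $X_a$.

In any quantum model, the projections that test whether the sources are in their initial states commute. Each commutes with the observations that do not see that source, and together they single out one vector. Our first step shows that five tests with these properties are enough, even if they do not come from a tensor product.

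\begin{Prop}[from commuting tests to independent sources]\label{propTests}
Let $\{A^a_x\}_x$, $a\in[5]$, be commuting partial measurements. Let $T_1,\ldots,T_5$ be commuting projections such that $T_a$ commutes with every $A^a_x$ and $T_1\cdots T_5=|\psi\rangle\langle\psi|$ for a unit vector $\psi$. Then the fivefold repetition of the outcomes in the state $\psi$ has a special model.
\end{Prop}

The proof, in Appendix \ref{apTests}, uses the five-qubit code. Next we describe the distributions for which such tests can be found after a small perturbation.

\begin{Def}[weak common ancestor]\label{defWeak}
Let $X_1,\ldots,X_5$ be random variables on a finite probability space. In its $L^2$-space let $\psi$ be the constant function $1$, let $J=|\psi\rangle\langle\psi|$, and let $A^a_x$ be multiplication by the indicator of $X_a=x$. The variables have a \emph{$\delta$-weak common ancestor} if there are projections $\Pi_1,\ldots,\Pi_5$ and $Q$, all fixing $\psi$, such that
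\begin{itemize}
\item[$(i)$] the $\Pi_a$ commute with each other, and $A^a_x$ commutes with $\Pi_a$ and with $Q$,
\item[$(ii)$] $\|Q\Pi_a-\Pi_aQ\|\leq\delta$ for all $a$,
\item[$(iii)$] $\|Q\Pi_a\Pi_bQ-J\|\leq\delta$ for all $a\neq b$.
\end{itemize}
\end{Def}

To explain the name, suppose that $X_a$ is a function of a common ancestor $\omega$ and of private noise $\xi_a$. Let $\Pi_a$ be the conditional expectation given $(\omega,\xi_a)$ and $Q$ the conditional expectation given $X_{[5]}$. Then $(i)$ holds. Condition $(iii)$ says that the squared maximal correlation between $\omega$ and $X_{[5]}$ is at most $\delta$, and $(ii)$ is a conditional counterpart of it. No entropy or alphabet size enters the definition.

\begin{Thm}[removal of a weak common ancestor]\label{thmRemove}
There is an absolute constant $C$ with the following property. If $X_1,\ldots,X_5$ have a $\delta$-weak common ancestor, then their fivefold repetition is within total variation distance $C\delta^{1/10}$ of a distribution that has a special model.
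\end{Thm}

The proof is given in Appendix \ref{apRemove}. The projections $\Pi_a$ satisfy the hypotheses of Proposition \ref{propTests}, except that all functions of $\omega$ pass all five tests. We modify the tests so that only one vector passes. This is possible because Lemma \ref{lemExt} constrains the tests only two at a time, and leaves their higher-order correlations free.

It remains to find a weak common ancestor that distributes almost all of the information.

\begin{Prop}[a random permutation as a weak common ancestor]\label{propGroup}
Let $q>32$ be a prime and let $\Gamma$ be the alternating group on the set $V=\F_q^{10}$. There are subgroups $\Gamma_1,\ldots,\Gamma_5$ with $\log|\Gamma_a|=O(\log q)$ such that the cosets $g\Gamma_1,\ldots,g\Gamma_5$ of a uniformly random $g\in\Gamma$ have an $O(q^{-1/2})$-weak common ancestor. The implied constants are absolute.
\end{Prop}

Each coset determines $g$ up to $O(\log q)$ bits, whereas $g$ has about $10\,q^{10}\log q$ bits of entropy. The subgroups are a variant of a construction of Caprace and Kassabov \cite{CK}, and Appendix \ref{apGroup} contains a full proof. We can now prove the main result.

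\begin{Thm}[all entropies occur without a common ancestor]\label{thmMain}
Let $n\geq25$, let $U_1,\ldots,U_n$ be arbitrary jointly distributed random variables, and let $\epsilon>0$. For arbitrarily large integers $N$ there is a quantum model of order at most $n-\lfloor n/25\rfloor$ whose observations satisfy
\begin{equation}\label{eqMain}
\Big|\frac1N H(X_S)-H(U_S)\Big|\leq\epsilon\qquad\text{for all }S\subseteq[n].
\end{equation}
\end{Thm}

\noindent Proof: Let $q$ be a large prime and $N=q^{10}=|V|$. Choose a word $w=(w_1,\ldots,w_n)$, that is, a map from $V$ to the range of $U_{[n]}$, whose letter frequencies tend to the distribution of $U_{[n]}$ as $q\to\infty$. Let $g\in\Gamma$ be uniform. For large $N$ the word $w_S$ repeats a letter, so each of its rearrangements is produced by an even permutation. Hence $w_S\circ g$ is a uniformly random rearrangement of $w_S$. As in \cite{CY}, Stirling's formula gives
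\begin{equation}\label{eqType}
H(w_S\circ g)=N\,H(U_S)+o(N)\,.
\end{equation}

Split $[n]$ into $25$ classes of size at least $\lfloor n/25\rfloor$, labelled by $[5]^2$, and let $a(i)$ be the first entry of the label of $i$. Fix a representative of every coset of every $\Gamma_a$. The representative of $g\Gamma_a$ has the form $gh_a$ with $h_a\in\Gamma_a$. Put
\begin{equation}\label{eqIdeal}
\bar X_i=w_i\circ g\circ h_{a(i)}\,,
\end{equation}
which is a function of the coset $g\Gamma_{a(i)}$. Given $h=(h_1,\ldots,h_5)$, the variables $\bar X_S$ and $w_S\circ g$ determine each other. Their entropies therefore differ by at most $H(h)=O(\log N)$.

By Proposition \ref{propGroup} and Theorem \ref{thmRemove}, a special model produces the fivefold repetition of the cosets up to total variation distance $\eta=O(q^{-1/20})$. Let observer $i$ perform the measurement of his class and apply the function (\ref{eqIdeal}), with a fixed word as output in case of $\bot$. The resulting measurements commute, and each source is missed by a whole class. The outputs $X_{[n]}$ are within distance $\eta$ of $\bar X_{[n]}$, and both take values in a set of size $2^{O(N)}$. By Fano's inequality, $|H(X_S)-H(\bar X_S)|\leq O(\eta N)+1=o(N)$. Together with (\ref{eqType}) this proves (\ref{eqMain}) for all sufficiently large $q$. $\Box$

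\section{Implications for the inference of common ancestors}\label{secApp}

An entropic test for a common ancestor is an inequality that holds whenever there is no such ancestor and is violated by some distribution. Theorem \ref{thmMain} leaves no room for a linear one.

\begin{Cor}[no entropic test]\label{corNoTest}
Let $n\geq25$ and let $\lambda_S$ and $b$ be real numbers. If $\sum_S\lambda_SH(X_S)\leq b$ holds in every quantum model of order at most $n-1$, then it holds for all random variables.
\end{Cor}

\noindent Proof: Constant observations show that $b\geq0$. Apply the inequality to the models of Theorem \ref{thmMain}, divide by $N$, and let $N\to\infty$ and $\epsilon\to0$. This gives $\sum_S\lambda_SH(U_S)\leq0$. $\Box$\\

The corollary does not depend on how an inequality was derived. It includes those obtained from non-Shannon inequalities, as in \cite{WC}.

\subsection{Discrete random variables}

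\textbf{Example (synchrony):} Let $U_1=\cdots=U_n$ be one unbiased bit. Theorem \ref{thmMain} gives observations without a common ancestor for which
$$
H(X_i)\geq(1-\epsilon)N\quad\text{for all }i\,,\qquad H(X_{[n]})\leq(1+\epsilon)N\,.
$$
The ratio $\sum_iH(X_i)/H(X_{[n]})$ thus comes arbitrarily close to $n$, the largest value that any distribution can have. We add three remarks.\\
$\mathbf{(a)}$ Taking $n=c+1$ shows that (\ref{eqSA}) fails in quantum models of order at most $c$, for every $c\geq24$.\\
$\mathbf{(b)}$ By \cite[Theorem 10]{SA}, in any Bayesian net the common ancestors of all observations have entropy at least $\sum_iH(X_i)-(n-1)H(X_{[n]})$. In the example this is at least $(1-2n\epsilon)N$. A classical explanation therefore needs common ancestors with almost as much entropy as the observations themselves, while the quantum explanation has none.\\
$\mathbf{(c)}$ The general criterion of \cite{SA} uses the mutual informations $I(Y:X_S)$ with a reference variable $Y$ generated from the observations. This does not help either. Add any variable $U_0$ to the $U_i$, extend $w$ accordingly, and put $\bar Y=w_0\circ g$. Generate $Y$ from $X_{[n]}$ by the conditional distribution of $\bar Y$ given $\bar X_{[n]}$. The proof of Theorem \ref{thmMain} then gives $I(Y:X_S)=N\,I(U_0:U_S)+o(N)$ for all $S$.

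\subsection{Strings}

Steudel and Ay also prove a version of (\ref{eqSA}) for individual strings, with the Kolmogorov complexity $K$ in place of $H$. The outputs of our models are strings, and a single run is enough to mislead this criterion.

\begin{Cor}[complexities of the outcomes]
The models in Theorem \ref{thmMain} can be chosen so that, with probability at least $1-\epsilon$, the outcome $x$ satisfies $|K(x_S)/N-H(U_S)|\leq\epsilon$ for all $S\subseteq[n]$.
\end{Cor}

\noindent Proof: The word $w_S\circ g$ is uniform on a set that can be specified with $O(\log N)$ bits. With probability $1-O(1/N)$ its complexity is therefore within $O(\log N)$ of the entropy (\ref{eqType}). The groups $\Gamma_a$ of Appendix \ref{apGroup} can be enumerated given $q$, so $K(h)=O(\log N)$. Hence the same estimate holds for $\bar X_S$. Passing from $\bar X$ to $X$ changes the probability of this event by at most $\eta$. $\Box$

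\subsection{What can still be inferred?}

Common ancestors remain detectable by quantities of variance type. Let $G(X)=1-\sum_xp(x)^2$ be the quadratic entropy.

\begin{Prop}[a common cause principle for quantum models]\label{propQuad}
In every quantum model of order at most $c$, where $c\geq1$,
$$
2\sum_{i=1}^nG(X_i)\leq c\,H(X_{[n]})\,.
$$
In particular, (\ref{eqSA}) holds if every $X_i$ is an unbiased bit.
\end{Prop}

\noindent Proof: The map $F\mapsto F(X_{[n]})\phi$ is an isometry from $L^2(p)$ into the space of the sources. For a real function $f$ of $X_i$ write $f(X_i)\phi=\sum_Tv_T$, where in $v_T$ the sources in $T$ are orthogonal to their initial vectors and all others are in their initial states. Only sets $T\subseteq pa_i$ occur, and $\mathrm{Var}f=\sum_{T\neq\emptyset}\|v_T\|^2$. A function of $X_S$ has only components with $T\subseteq pa_S:=\bigcup_{j\in S}pa_j$. Hence
$$
\mathbb E\,\mathrm{Var}(f\,|X_S)\geq\sum_{T\not\subseteq pa_S}\|v_T\|^2\,.
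$$
Let $S$ be the set of predecessors of $i$ in a uniformly random ordering of $[n]$. A source in $pa_i$ lies outside $pa_S$ with probability at least $1/c$, so the right hand side has mean at least $\mathrm{Var}f/c$. Summing over the indicators of the values of $X_i$, the conditional distribution of $X_i$ given $X_S$ has mean quadratic entropy at least $G(X_i)/c$.

Finally, $H\geq2G$ for every distribution. For two values this is the standard bound $H(t,1-t)\geq4t(1-t)$. The general case follows by splitting off one value of probability $t$, since then $H=H(t,1-t)+(1-t)H'$ and $G=2t(1-t)+(1-t)^2G'$. The chain rule for $H(X_{[n]})$, averaged over the orderings, completes the proof. $\Box$\\

So exact agreement on one unbiased bit is impossible without a common ancestor, although agreement on $N$ bits up to a conditional entropy of $o(N)$ is possible.

\section{Discussion}

We showed that a common ancestor which is weak in operator norm can be removed from a quantum causal model, and that such an ancestor can distribute almost any pattern of information. For at least $25$ observations, the absence of a common ancestor therefore implies no linear constraint on their entropies beyond those that always hold.

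Fritz \cite{fritz} recognized the inference of common ancestors as a generalization of Bell's problem. Henson, Lal and Pusey \cite{HLP} and Chaves, Majenz and Gross \cite{CMG} extended entropic constraints to non-classical sources with two recipients, and Renou et al.\ \cite{renou} proved Finner's inequality for quantum sources of this kind. Weilenmann and Colbeck \cite{WC} raised the question whether entropies can distinguish the classical from the quantum version of a causal structure. Centeno et al.\ \cite{coord} proved that perfect coordination requires a common cause in quantum circuits with intermediate transformations. Proposition \ref{propQuad} is in the spirit of their result and of the covariance tests of \cite{aberg}, and its proof uses the Efron--Stein decomposition \cite{ES}. Cosets of small subgroups with weak mutual correlations are familiar from the construction of high-dimensional expanders \cite{KO}.

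Three questions remain open. First, the works \cite{HLP,CMG,WC,coord} describe quantum causes by circuits. Every circuit gives a model as in Definition \ref{defModel}, by purifying it and pulling the final measurements back to the sources. The converse is an instance of the problem of causal decompositions \cite{LB}, and we do not know whether our distributions have circuits without a common ancestor. Second, we have not tried to minimize the number $25$. Third, our models have order about $24n/25$. We do not know whether bounded order suffices in Theorem \ref{thmMain}, or whether (\ref{eqSA}) holds with $c$ replaced by some larger function of $c$.

\appendix

\section{Proof of Proposition \ref{propTests}}\label{apTests}

Let $\cG$ be the given space and regard it as a subspace of $\cD=(\mathbb C^2)^{\otimes m}$ for some $m$. The encoding $E_0:\mathbb C^2\to(\mathbb C^2)^{\otimes5}$ of the five-qubit code \cite{five} satisfies $E_0^*OE_0=0$ for every Pauli operator $O$ of weight one or two. Applying it to each of the $m$ qubits gives an isometry $E:\cD\to\cD^{\otimes5}$ such that
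\begin{equation}\label{eqCode}
E^*OE=\tau(O)\,1
\end{equation}
whenever $O$ acts on at most two of the five factors. Here $\tau$ is the normalized trace.

Each source $(a,s)$ has the space $\mathbb C|0\rangle\oplus\cD$ and the initial vector $|0\rangle$. We call the five sources with first entry $a$ \emph{block} $a$. For $Z\subseteq[5]$ let $\cG_Z$ be the joint eigenspace on which $T_a=1$ exactly for $a\in Z$. By assumption $\cG_{[5]}=\mathbb C\psi$, and we set $W\psi=|0\rangle^{\otimes25}$. Fix a unit vector $v_0\in\cD$. For $v\in\cG_Z$ with $Z\neq[5]$, let $Wv$ be the tensor product whose factor in block $a$ is
$$
\begin{cases}
|0\rangle^{\otimes5}&\text{if }a\in Z,\\
Ev&\text{if $a$ is the smallest index outside }Z,\\
Ev_0&\text{otherwise.}
\end{cases}
$$

Let $Z\neq Z'$, and consider an operator acting on at most two sources. In a block $a$ on which $Z$ and $Z'$ differ, it leaves some source untouched. That source is in the state $|0\rangle$ for one of $W\cG_Z$, $W\cG_{Z'}$, and in $\cD$ for the other. So the operator has no matrix elements between these two spaces. In particular $W$ is an isometry.

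For an operator $O$ on source $(a,s)$, with compression $O_\cD$ to $\cD$, equation (\ref{eqCode}) now gives
$$
\Phi(O)=\langle0|O|0\rangle\,T_a+\tau(O_\cD)\,(1-T_a)\,,
$$
which commutes with every $A^a_x$. If $O'$ acts on a different source, then $\Phi(OO')=\Phi(O)\Phi(O')$. For different blocks this follows from the product form of $Wv$. For the same block it follows from (\ref{eqCode}), because both $\tau$ and the state $|0\rangle^{\otimes5}$ factorize over the sources.

Apply Lemma \ref{lemExt} with index set $[5]^2$. To $(a,s)$ assign the measurement $\{A^a_x\}$ and the algebra of all operators on source $(a,s)$. The extended measurement commutes with this algebra, so it acts as the identity on that source. In the product state $W\psi$ the outcomes are the fivefold repetition of the original ones. $\Box$

\section{Proof of Theorem \ref{thmRemove}}\label{apRemove}

We may assume that $\delta$ is below a small absolute constant. In this appendix $O(\delta)$ denotes an operator whose norm is at most an absolute constant times $\delta$. If $\delta=0$, Proposition \ref{propTests} applies directly to the $\Pi_a$ on the range of $Q$. So let $\delta>0$ and put $\epsilon=C_0\delta^{1/5}<1/3$, where $C_0$ is a sufficiently large absolute constant.\\

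\noindent\textbf{Step 1: one copy of the space for each pair.}
Let $\cH$ be the $L^2$-space of Definition \ref{defWeak}, let $\cC=Q\cH$ and let $\cK=(1-Q)\cH$. With respect to $\cH=\cC\oplus\cK$ the $A^a_x$ are block diagonal, and
$$
\Pi_a=\begin{pmatrix}F_a&C_a^*\\C_a&D_a\end{pmatrix},\qquad\|C_a\|\leq\delta\,.
$$
Take a copy $\cK_{ab}$ of $\cK$ for each unordered pair $\{a,b\}\subset[5]$ and put
$$
\cG=\cC\oplus\bigoplus_{\{a,b\}}\cK_{ab}\,.
$$
Let $A^a_x$ act as before on $\cC$ and on the four spaces $\cK_{ab}$, $b\neq a$, and as zero on the other summands. These are commuting partial measurements, and their outcomes in the state $\psi\in\cC$ are distributed as $X_1,\ldots,X_5$. Their supports $P_a$ commute, and for $a\neq b$ the product $P_{ab}=P_aP_b$ projects onto $\cC\oplus\cK_{ab}$, a copy of $\cH$.

Define a self-adjoint operator $\hat\Pi_a$ on $\cG$ by its blocks. It has the block $F_a$ on $\cC$. For each $b\neq a$ it has the block $D_a$ on $\cK_{ab}$, the block $C_a$ from $\cC$ to $\cK_{ab}$, and the block $C_a^*$ in the opposite direction. All other blocks are zero. Then $\hat\Pi_a$ commutes with every $A^a_x$ and fixes $\psi$. Its compression to $\cC\oplus\cK_{ab}$ is a copy of $\Pi_a$. Put
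$$
B_a=\epsilon+(1-2\epsilon)\hat\Pi_a\,.
$$
Since $B_a$ commutes with $P_a$, we have
$$
P_{ab}B_aB_bP_{ab}=P_{ab}B_aP_aP_bB_bP_{ab}=(P_{ab}B_aP_{ab})(P_{ab}B_bP_{ab})\,.
$$
The two factors on the right commute, because $\Pi_a$ and $\Pi_b$ do. Hence the commutator $K_{ab}=B_aB_b-B_bB_a$ satisfies $P_{ab}K_{ab}P_{ab}=0$. It follows that the operator
$$
B_{ab}=\tfrac12(B_aB_b+B_bB_a)+\tfrac12\big(P_aK_{ab}P_b-P_bK_{ab}P_a\big),
$$
which is self-adjoint and symmetric in $a$ and $b$, satisfies
\begin{equation}\label{eqPair}
P_aB_{ab}P_b=P_aB_aB_bP_b\,.
\end{equation}

\noindent\textbf{Step 2: rounding to commuting projections.}
Since $\|C_a\|\leq\delta$, the operators $\Pi_a$ and $\hat\Pi_a$ differ from their block diagonal parts by $O(\delta)$. The relations $\Pi_a^2=\Pi_a$ and $\Pi_a\Pi_b=\Pi_b\Pi_a$ therefore give
$$
\hat\Pi_a^2-\hat\Pi_a=O(\delta)\,,\qquad\hat\Pi_a\hat\Pi_b-\hat\Pi_b\hat\Pi_a=O(\delta)\,.
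$$
Moreover, a product of three different $\hat\Pi_a$ equals $J+O(\delta)$. Indeed, on each copy of $\cK$ one of the three diagonal blocks is zero. On $\cC$ we have $F_aF_b=J+O(\delta)$ by Definition \ref{defWeak}$(iii)$.

On the invariant subspace $\psi^\perp$ we construct commuting projections $R_a=\hat\Pi_a+O(\delta)$ one after another. Given $R_1,\ldots,R_{a-1}$, delete the blocks of $\hat\Pi_a$ between their different joint eigenspaces. This changes $\hat\Pi_a$ by $O(\delta)$, so the result has its spectrum within $O(\delta)$ of $\{0,1\}$. Let $R_a$ be its spectral projection for the eigenvalues above $1/2$. Extend the $R_a$ to $\cG$ by $R_a\psi=\psi$.

On $\psi^\perp$, a product of three different $R_a$ is a projection of norm less than one, hence zero. For $\alpha\subseteq[5]$ put $R_\alpha=\prod_{a\in\alpha}R_a\prod_{a\notin\alpha}(1-R_a)$. These projections sum to the identity, and
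$$
R_{[5]}=J\,,\qquad R_\alpha=0\quad\text{for }|\alpha|\in\{3,4\}\,.
$$
With $B^0_a=\epsilon+(1-2\epsilon)R_a$ we have $B_a=B_a^0+O(\delta)$ and $B_{ab}=B^0_aB^0_b+O(\delta)$.\\

\noindent\textbf{Step 3: a joint measurement with prescribed first and second moments.}
For $\alpha=[5]$ and for $|\alpha|\leq2$ we choose a distribution $\nu_\alpha$ of a random set $Z\subseteq[5]$. The events $a\in Z$ will be pairwise independent, with probability $1-\epsilon$ for $a\in\alpha$ and probability $\epsilon$ otherwise.

For $\alpha=[5]$ take the five events independent. For $|\alpha|\leq2$ choose three indices outside $\alpha$. Let $Z$ meet this triple in a given subset of size $0$, $1$, $2$ or $3$ with probability
$$
1-3\epsilon+3\epsilon^2,\qquad\epsilon-2\epsilon^2,\qquad\epsilon^2,\qquad0\,,
$$
respectively, and decide the other two indices independently. Then $\nu_\alpha([5])=0$ for $|\alpha|\leq2$. In all cases $\nu_\alpha(Z)\geq\epsilon^5$ if $|Z|\leq2$.

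The positive operators $M^0_Z=\sum_\alpha\nu_\alpha(Z)R_\alpha$ sum to the identity and satisfy
$$
\sum_{Z\ni a}M^0_Z=B^0_a\,,\qquad\sum_{Z\supseteq\{a,b\}}M^0_Z=B^0_aB^0_b\,,\qquad M^0_{[5]}=(1-\epsilon)^5J\,.
$$
Also $M^0_Z\geq\epsilon^5$ for $|Z|\leq2$. We correct only these elements, by
$$
\Delta_{\{a,b\}}=B_{ab}-B^0_aB^0_b\,,\qquad
\Delta_{\{a\}}=B_a-B_a^0-\sum_{b\neq a}\Delta_{\{a,b\}}\,,\qquad
\Delta_\emptyset=-\sum_{1\leq|Z|\leq2}\Delta_Z\,,
$$
and put $\Delta_Z=0$ for $|Z|\geq3$. All corrections are self-adjoint and $O(\delta)$. Since $\epsilon^5=C_0^5\delta$, the operators $M_Z=M_Z^0+\Delta_Z$ are positive if $C_0$ is large enough. They sum to the identity, and
\begin{equation}\label{eqMoments}
\sum_{Z\ni a}M_Z=B_a\,,\qquad\sum_{Z\supseteq\{a,b\}}M_Z=B_{ab}\,,\qquad M_{[5]}=(1-\epsilon)^5J\,.
\end{equation}

\noindent\textbf{Step 4: dilation.}
We use the Naimark dilation of this measurement. Let $\cG'$ be the external direct sum of the ranges of the $M_Z$, and let $Wv=(M_Z^{1/2}v)_Z$. This is an isometry. Let $T_a$ project onto the summands with $a\in Z$. The $T_a$ commute. By (\ref{eqMoments}) their product projects onto a single unit vector $\psi'$, and $|\langle\psi',W\psi\rangle|^2=(1-\epsilon)^5$.

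Apply Lemma \ref{lemExt} with $\cB_a$ spanned by $1$ and $T_a$. By (\ref{eqMoments}) we have $\Phi(T_a)=B_a$ and $\Phi(T_aT_b)=B_{ab}$. Condition $(a)$ holds because $B_a$ commutes with every $A^a_x$, and condition $(b)$ is (\ref{eqPair}). We obtain commuting partial measurements $\{\tilde A^a_x\}$ such that $\tilde A^a_x$ commutes with $T_a$.

In the state $W\psi$ their outcomes are distributed as $X_1,\ldots,X_5$. Replacing $W\psi$ by $\psi'$ changes the distribution by at most the trace distance of the two states, which is
$$
\sqrt{1-(1-\epsilon)^5}\leq\sqrt{5\epsilon}=\sqrt{5C_0}\;\delta^{1/10}\,.
$$
Proposition \ref{propTests}, applied to the $\tilde A^a_x$, the $T_a$ and $\psi'$, completes the proof. $\Box$

\section{Proof of Proposition \ref{propGroup}}\label{apGroup}

Points of $V$ are written $z=(z_1,\ldots,z_{10})$, with indices modulo $10$. For a function $F$ of the coordinates other than $z_j$, let $t_j(F)$ be the permutation that adds $F(z)$ to $z_j$. Put
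$$
G_j=\{\,t_j(f(z_{j+1})):f\text{ a polynomial of degree at most }2\,\}\,,\qquad
\Gamma_a=\langle\,G_j:j\neq2a\,\rangle\,.
$$
Each $G_j$ is an abelian group of order $q^3$, and $G_j$ commutes with $G_k$ unless $k=j\pm1$.\\

\noindent\textbf{The subgroups are small.}
Give the variable $z_{2a-k}$ the weight $2^k$, for $0\leq k\leq9$. Every generator of $\Gamma_a$ is a polynomial map whose $j$-th component has weighted degree at most the weight of $z_j$. This property is preserved under composition. So all elements of $\Gamma_a$ are polynomial maps of degree at most $2^9$, and $\log|\Gamma_a|=O(\log q)$.\\

\noindent\textbf{The $G_j$ generate the alternating group.}
Let $\Gamma'$ be the group they generate. The generators have odd order, so $\Gamma'\subseteq\Gamma$. Iterated commutators of the $t_j(z_{j+1})$ give all $t_j(z_k)$ with $j\neq k$. Hence $\Gamma'$ contains $SL_{10}(\F_q)$. It also contains the translations, so it is $2$-transitive.

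Let $k\geq3$. Conjugating $t_1(z_2^2)$ gives $t_1((z_2\pm z_k)^2)$, and since $q$ is odd we obtain $t_1(z_2z_k)\in\Gamma'$. Consider the functions $F(z_3,\ldots,z_{10})$ with $t_1(F)\in\Gamma'$. They form a vector space that contains $1$. For such an $F$, conjugation by $(z_1,z_2)\mapsto(z_2,-z_1)$ shows that $t_2(F)\in\Gamma'$. The commutator of $t_2(F)$ with $t_1(z_2z_k)$ is $t_1(\pm z_kF)$. So the space is closed under multiplication by $z_3,\ldots,z_{10}$ and contains all functions of these variables.

Taking for $F$ the indicator of $0$, we find an element of $\Gamma'$ whose support is the $(z_1,z_2)$-plane. A conjugate of it has the $(z_3,z_4)$-plane as its support. The two supports meet in exactly one point, so the commutator of these elements is a $3$-cycle. A primitive permutation group that contains a $3$-cycle contains the alternating group \cite[Section 3.3]{DM}. Therefore $\Gamma'=\Gamma$.\\

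\noindent\textbf{The averaging operators almost commute.}
Let $\Gamma$ act on $L^2(\Gamma)$ by right translation. Let $E_j$ be the projection onto the $G_j$-invariant functions and $L_j=1-E_j$. Put $\theta=\sqrt{2/q}<1/4$. We claim that
\begin{equation}\label{eqAngle}
\|E_jE_{j+1}-E_{j+1}E_j\|\leq2\theta\,,\qquad L_jL_{j+1}+L_{j+1}L_j\geq-\theta\,(L_j+L_{j+1})\,.
\end{equation}
By symmetry take $j=1$. The conjugates of $G_1$ under $G_2$ are the groups
$$
G_1^r=\{\,t_1(f(z_2+r(z_3))):\deg f\leq2\,\}\,,\qquad\deg r\leq2\,.
$$
They lie in the abelian group of all $t_1(F(z_2,z_3))$. A character of this group has the form $t_1(F)\mapsto e^{2\pi i\lambda(F)/q}$ with a linear functional $\lambda$. It is trivial on $G_1^r$ exactly if
$$
\lambda\big((z_2+r(z_3))^k\big)=0\qquad\text{for }k=0,1,2\,.
$$
These are equations of degree at most two in the three coefficients of $r$. They hold either for all $r$ or for a fraction of at most $2/q$ of them.

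Let $\bar E$ be the average of the conjugates of $E_1$ under $G_2$. On the eigenspace of a character it acts as the fraction just considered, so its spectrum lies in $[0,2/q]\cup\{1\}$. It commutes with $E_1$ and with $E_2$. On its eigenspace for the eigenvalue $1$ we have $E_1=1$, and (\ref{eqAngle}) is trivial. On the orthogonal complement,
$$
E_2E_1E_2=E_2\bar EE_2\leq2/q\,,\qquad\text{that is,}\qquad\|E_1E_2\|\leq\theta\,.
$$
This gives the first bound in (\ref{eqAngle}). On the same subspace $\|E_1+E_2\|\leq1+\|E_1E_2\|\leq1+\theta$, so that $L_1+L_2\geq1-\theta$. The second bound follows because $L_1L_2+L_2L_1=(L_1+L_2)^2-(L_1+L_2)$.

We now use a standard argument for spectral gaps (compare \cite{FNW,DJ}). Put $L=\sum_jL_j$. If $j$ and $k$ are not adjacent, then $L_j$ and $L_k$ commute and $L_jL_k\geq0$. So (\ref{eqAngle}) gives $L^2\geq(1-2\theta)L$. The kernel of $L$ consists of the constant functions, because the $G_j$ generate $\Gamma$. Hence
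\begin{equation}\label{eqGap}
L\geq\tfrac12(1-J)\,.
\end{equation}

\noindent\textbf{Verification of Definition \ref{defWeak}.}
Put
$$
Q=\prod_{j\text{ odd}}E_j\,,\qquad\Pi_a=\prod_{j\text{ even},\;j\neq2a}E_j\,,\qquad\Pi=\prod_{j\text{ even}}E_j\,.
$$
These are projections that fix $\psi$, and $\Pi_a\Pi_b=\Pi$ for $a\neq b$. The indicator of a coset $g\Gamma_a$ is invariant under right translation by $G_j$ for $j\neq2a$, so multiplication by it commutes with $E_j$. This proves $(i)$.

There are ten adjacent pairs of indices. By (\ref{eqAngle}), the commutators of $Q$ with $\Pi_a$ and with $\Pi$ therefore have norm at most $20\theta$. This proves $(ii)$.

For $(iii)$, let $v\perp\psi$ be a unit eigenvector of $Q\Pi Q$ with eigenvalue $\mu>0$, so that $Qv=v$. From $Q\Pi Q-(Q\Pi Q)^2=Q\Pi(1-Q)\Pi Q$ we get $\mu(1-\mu)\leq(20\theta)^2$. On the other hand $L\leq5(1-Q)+5(1-\Pi)$, so (\ref{eqGap}) gives $1-\mu\geq1/10$. Hence $\mu\leq4000\,\theta^2$, and $\|Q\Pi Q-J\|=O(1/q)$. $\Box$

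\begin{thebibliography}{99}

\bibitem{reichenbach}
H.~Reichenbach, {\em The Direction of Time}. University of California Press, 1956.

\bibitem{SA}
B.~Steudel and N.~Ay, ``Information-theoretic inference of common ancestors,'' {\em Entropy}, vol.~17, pp.~2304--2327, 2015. Numbering refers to the arXiv version of October 2010.

\bibitem{HLP}
J.~Henson, R.~Lal, and M.~F. Pusey, ``Theory-independent limits on correlations from generalized Bayesian networks,'' {\em New J. Phys.}, vol.~16, 113043, 2014.

\bibitem{CMG}
R.~Chaves, C.~Majenz, and D.~Gross, ``Information-theoretic implications of quantum causal structures,'' {\em Nat. Commun.}, vol.~6, 5766, 2015.

\bibitem{coord}
D.~Centeno, A.~Coquet, M.~Ciudad Ala\~n\'on, L.~Tendick, M.-O. Renou, and E.~Wolfe, ``A missing causal principle: Coordination,'' arXiv:2605.03132, 2026.

\bibitem{allen}
J.-M.~A. Allen, J.~Barrett, D.~C. Horsman, C.~M. Lee, and R.~W. Spekkens, ``Quantum common causes and quantum causal models,'' {\em Phys. Rev. X}, vol.~7, 031021, 2017.

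\bibitem{BLO}
J.~Barrett, R.~Lorenz, and O.~Oreshkov, ``Quantum causal models,'' arXiv:1906.10726, 2019.

\bibitem{CK}
P.-E. Caprace and M.~Kassabov, ``Tame automorphism groups with property (T) and infinitely many alternating group quotients,'' {\em Trans. Amer. Math. Soc.}, vol.~376, 2023.

\bibitem{CY}
T.~H. Chan and R.~W. Yeung, ``On a relation between information inequalities and group theory,'' {\em IEEE Trans. Inf. Theory}, vol.~48, pp.~1992--1995, 2002.

\bibitem{WC}
M.~Weilenmann and R.~Colbeck, ``Non-Shannon inequalities in the entropy vector approach to causal structures,'' {\em Quantum}, vol.~2, 57, 2018.

\bibitem{fritz}
T.~Fritz, ``Beyond Bell's theorem: correlation scenarios,'' {\em New J. Phys.}, vol.~14, 103001, 2012.

\bibitem{renou}
M.-O. Renou, Y.~Wang, S.~Boreiri, S.~Beigi, N.~Gisin, and N.~Brunner, ``Limits on correlations in networks for quantum and no-signaling resources,'' {\em Phys. Rev. Lett.}, vol.~123, 070403, 2019.

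\bibitem{aberg}
J.~{\AA}berg, R.~Nery, C.~Duarte, and R.~Chaves, ``Semidefinite tests for quantum network topologies,'' {\em Phys. Rev. Lett.}, vol.~125, 110505, 2020.

\bibitem{ES}
B.~Efron and C.~Stein, ``The jackknife estimate of variance,'' {\em Ann. Statist.}, vol.~9, pp.~586--596, 1981.

\bibitem{KO}
T.~Kaufman and I.~Oppenheim, ``Construction of new local spectral high dimensional expanders,'' in {\em Proc. 50th ACM STOC}, 2018.

\bibitem{LB}
R.~Lorenz and J.~Barrett, ``Causal and compositional structure of unitary transformations,'' {\em Quantum}, vol.~5, 511, 2021.

\bibitem{five}
R.~Laflamme, C.~Miquel, J.~P. Paz, and W.~H. Zurek, ``Perfect quantum error correcting code,'' {\em Phys. Rev. Lett.}, vol.~77, pp.~198--201, 1996.

\bibitem{DM}
J.~D. Dixon and B.~Mortimer, {\em Permutation Groups}. Springer, 1996.

\bibitem{FNW}
M.~Fannes, B.~Nachtergaele, and R.~F. Werner, ``Finitely correlated states on quantum spin chains,'' {\em Commun. Math. Phys.}, vol.~144, pp.~443--490, 1992.

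\bibitem{DJ}
J.~Dymara and T.~Januszkiewicz, ``Cohomology of buildings and their automorphism groups,'' {\em Invent. Math.}, vol.~150, pp.~579--627, 2002.

\end{thebibliography}

\end{document}
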